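\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.85in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bb}{\boldsymbol{\beta}}\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\br}{\boldsymbol{r}}\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}\newcommand{\bX}{\boldsymbol{X}}
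\newcommand{\bW}{\boldsymbol{W}}\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning the Kernel of Smoothed Quantile Regression:\\ Matching the Best Convex Loss in High Dimensions\\ with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed hybrid quantile--expectile regression leaves the user to choose a level, a mixing weight, a kernel and a bandwidth. We study the best choice in a larger class, that of all permutation-invariant convex losses. The covariates are centered Gaussian, the errors are independent of them with an arbitrary law, and the coefficients are fitted under a convex constraint. We prove a non-asymptotic lower bound on the estimation error that holds simultaneously for the non-interpolating fits of all such losses. It therefore covers a loss chosen after seeing the data and the true coefficients. We then construct a smoothed quantile regression estimator whose kernel is learned from the data, given a rough upper bound on the signal. With $1+O(\eta)$ times as many observations, it matches the lower bound within a factor $1+O(\eta)$, up to an explicit remainder and under a bound on the effective dimension. For a conic constraint whose effective dimension $d$ exceeds a power of a logarithm, the optimal error $\alpha$ is determined by $n\iota(\alpha)^2=d$. Here $\iota(\alpha)$ is the largest correlation between an independent standard normal $Z$ and a monotone function of $\varepsilon+\alpha Z$. No density, moment, symmetry or shape condition is imposed on the errors.
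\end{abstract}

\section{Introduction}

\noindent The accuracy of a high-dimensional linear fit depends on its loss as well as on its penalty. Squared error suits Gaussian noise, but it can be very inefficient when the errors are heavy-tailed, skewed, bounded or sharply peaked. The error law is rarely known, and the choice of loss is usually left to convention.

Quantile regression \citep{KB} and expectile regression \citep{NP} provide two families of alternatives. Combining several losses can improve efficiency \citep{ZY,BFW}, and convolution with a kernel makes the check loss suitable for gradient methods \citep{FGH,TWZ}. \citet{AMO25,AMO26} bring these ideas together in smoothed hybrid quantile--expectile regression (SHQER), which mixes a smoothed check loss and an expectile loss with a weight $\gamma$. They leave open the construction of a data-adaptive selector for $\gamma$. When the errors are independent of the covariates, all members of their family estimate the same slopes, so the choice is purely one of accuracy. The same holds for the level, the bandwidth and the kernel. Free choice of the kernel already produces a very large class of convex losses. The underlying question is thus how well the best convex loss can do, and whether the data can find it.

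Two partial answers are available. In fixed dimension, adaptation to an unknown error density goes back to \citet{Stone} and \citet{Bickel}. \citet{FKXS} identify the best convex loss through a monotone projection of the score and learn it by score matching; \citet{TWZZ} study the choice of scores in rank regression. When the dimension is proportional to the sample size, the classical variance formula fails \citep{EBBLY,DM,TAH}. For a known log-concave error law and no penalty, \citet{BBEY} derive the optimal loss, which depends on the law of the \emph{prediction} error. Regularized versions appear in \citet{AG} and \citet{TPT}. These results are limits for a loss fixed in advance. In the same regime, \citet{BS} and \citet{BK} use risk estimates to tune within prescribed families of losses. Finite-sample adaptation and its computational cost are studied by \citet{CS}. We know of no earlier result that competes with all convex losses, with leading constant one, in growing dimension and for an arbitrary unknown error law.

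We give such a result for centered Gaussian covariates with unknown covariance and errors independent of the covariates. Our contributions are the following.
(i) We prove a Gaussian comparison theorem whose single high-probability event serves all permutation-invariant convex losses (Theorem~\ref{thm:uniform}).
(ii) We deduce a lower bound on the error of every non-interpolating convex fit, however its loss was selected (Theorem~\ref{thm:lower}).
(iii) We construct an estimator that learns its smoothing kernel and attains this bound, given an upper bound on the signal, up to a small relative error and explicit remainders (Theorems~\ref{thm:upper} and~\ref{thm:oracle}).
(iv) We give a selector for finitely many tuning values, including $\gamma$, that needs no condition on the error law (Proposition~\ref{prop:select}).
The bounds cover sparse and proportional regimes, as well as irregular error laws for which the optimal rate is faster than the usual square-root rate.

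Several ingredients come from earlier work. Building a loss from the score of the prediction error is the idea of \citet{BBEY}. Our score step is a Lipschitz-constrained form of the score matching of \citet{Hyv} and \citet{FKXS}. Selection by pairwise tests follows \citet{Birge} and \citet{LM}. The comparison theorem rests on \citet{Gordon}, \citet{TOH} and \citet{Sch}. It is related to the Wasserstein bounds for projection pursuit of \citet{MZ}, and to the Lasso analysis of \citet{MM}, which is uniform in the penalty level. \citet{Han} gives exact risks for convex-constrained least squares across dimensional regimes.

Section~\ref{sec:method} defines the competing fits and the estimator. Section~\ref{sec:theory} states the theory, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\medskip\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and $\|\bv\|_{\bS}=\|\bS^{1/2}\bv\|$. The nondecreasing rearrangement of $\br\in\R^n$ is $\br^\uparrow$, and $\Pi(\br)$ is the convex hull of its permutations. Put
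\[
\cD_{\bv}(\br)=\langle\bv^\uparrow,\br^\uparrow\rangle=\max_{\bz\in\Pi(\br)}\langle\bv,\bz\rangle .
\]
For $l\ge1$, $S_l(\br)$ is the sum of the $l$ largest coordinates of $\br$, and $S_{-l}(\br)=S_l(-\br)$. The $\mathcal N(0,h^2)$ density is $\varphi_h$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Methodology}\label{sec:method}

\noindent Section~\ref{sec:class} embeds SHQER in the class of all convex fits. Section~\ref{sec:alg} describes the estimator.

\subsection{From Hybrid Losses to All Convex Losses}\label{sec:class}

\noindent Consider the model $y_i=\bx_i^\top\bb^*+\varepsilon_i$ with $\bx_i\in\R^p$. Any intercept is absorbed in $\varepsilon_i$. For a training sample of size $n$, write $\br(\bb)=\boldsymbol y-\bX\bb$. With a free intercept, SHQER minimizes a penalized version of $\cL(\br(\bb))$, where
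\[
\cL(\br)=\min_{b\in\R}\sum_{i=1}^n\big\{(1-\gamma)(\rho_\tau*k_h)(r_i-b)+\gamma\,\ell_\tau(r_i-b)\big\}.
\]
Here $\rho_\tau$ is the check loss, $\ell_\tau$ is the asymmetric squared loss, and $k_h$ is a kernel with bandwidth $h$. We retain two properties of this criterion: it is convex on $\R^n$, and it is invariant under permutations of the residuals. Huber, composite quantile and rank criteria have the same properties.

\begin{definition}[Convex fits]\label{def:M}
Let $K\subset\R^p$ be nonempty, closed and convex, and let $\varrho\ge0$. The set $\cM_n(K,\varrho)$ consists of all $\check\bb$ within $\|\cdot\|_{\bS}$-distance $\varrho$ of $K$ for which some $\bv\ne\boldsymbol0$ satisfies
\begin{equation}\label{eq:kkt}
\cD_{\bv}(\br(\check\bb))=\langle\bv,\br(\check\bb)\rangle\le\langle\bv,\br(\bb)\rangle\qquad\text{for all }\bb\in K.
\end{equation}
\end{definition}

\begin{remark}\label{rem:M}
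Let $\cL:\R^n\to\R$ be convex and permutation invariant, and let $\check\bb$ minimize $\cL(\br(\bb))$ over $K$. Some subgradient $\bv$ of $\cL$ at $\br(\check\bb)$ satisfies the inequality in \eqref{eq:kkt}. The equality follows by applying the subgradient inequality to the permutations of $\br(\check\bb)$. Moreover, $\bv\neq\boldsymbol0$ unless $\br(\check\bb)$ minimizes $\cL$ over all of $\R^n$, in which case we call the fit \emph{interpolating}. Hence $\cM_n(K,0)$ contains every non-interpolating fit, even if $\cL$ depends on the data and on $\bb^*$.

A fit with convex penalty $p_\lambda$ minimizes its loss over $\{\bb:p_\lambda(\bb)\le p_\lambda(\check\bb)\}$. If it is non-interpolating, it lies in $\cM_n(K,\varrho)$ for every closed convex subset $K$ of this set within distance $\varrho$ of $\check\bb$.
\end{remark}

\subsection{An Algorithm for Learning the Kernel}\label{sec:alg}

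\noindent The inputs are an accuracy $\eta$, a finite family $\mathcal K$ of nonempty closed convex sets, an upper bound $\alpha_0$ on $\|\bb^*\|_{\bS}$, and a resolution $\alpha_{\min}\in(0,\alpha_0]$. Fix an integer $N\ge\max\{n,p,|\mathcal K|,\alpha_0/\alpha_{\min}\}$ and set
\[
L=\log N,\quad \theta=\frac\eta L,\quad T=\Big\lceil\frac{2L}\theta\Big\rceil,\quad m=\Big\lfloor\frac{\eta n}{2T+1}\Big\rfloor,\quad B=\eta\sqrt{\frac mL},\quad\alpha_t=\frac{\alpha_0}{(1+\theta)^t}.
\]
Besides the training sample, we use $2T+1$ independent batches of size $m$. The total sample size is at most $(1+\eta)n$. The procedure has three components.

\smallskip\noindent\emph{Selection.} Given finitely many candidates, compute their residual vectors on a new batch. A candidate with residuals $\br'$ is eliminated if another candidate has residuals $\br$ with
\begin{equation}\label{eq:test}
S_l(\br')-S_l(\br)>24\sqrt{|l|L/m}\;\|\br'-\br\|\qquad\text{for some }1\le|l|\le m.
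\end{equation}
Return a survivor, or an arbitrary candidate if there is none. Up to a linear term, $S_l$ is a check loss minimized over its intercept, so \eqref{eq:test} compares two fits at all quantile levels.

\smallskip\noindent\emph{Score.} For $\omega\ge0$, let $\Psi_\omega$ be the set of nondecreasing $\psi:\R\to\R$ such that $\omega\psi$ is $1$-Lipschitz. Given residuals $R_1,\dots,R_m$, a bandwidth $h$ and $\omega>0$, put $\widehat f=m^{-1}\sum_i\varphi_h(\cdot-R_i)$ and
\begin{equation}\label{eq:score}
\widehat\psi_\omega\in\arg\max\Big\{\int\psi'\widehat f:\ \psi\in\Psi_\omega,\ |\psi|\le B,\ \frac1m\sum_{i=1}^m\psi(R_i)^2\le1\Big\}.
\end{equation}
This is a convex program. Its objective equals $-\int\psi\widehat f\,'$, so a solution exists by the Arzel\`a--Ascoli theorem.

\smallskip\noindent\emph{Loss.} For a bounded Lipschitz function $u$ with $0\le u'\le1-\eta$, define a loss $\rho_{[u]}$ by
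\begin{equation}\label{eq:loss}
\rho_{[u]}'\big(s-u(s)\big)=u(s),\qquad s\in\R.
\end{equation}
It is convex, with a bounded and $\eta^{-1}$-Lipschitz derivative. If $M=u(\infty)-u(-\infty)>0$, then $\rho_{[u]}'=M\rho_\tau'*k$, where $k=\rho_{[u]}''/M$ and $\tau=u(\infty)/M$. Thus $\rho_{[u]}$ is a smoothed check loss with a learned kernel. The kernel need not be symmetric, and $\tau$ may fall outside $(0,1)$, which only adds a linear term.

\begin{algorithm}[ht]
\caption{Smoothed quantile regression with a learned kernel}\label{alg}
\begin{algorithmic}[1]
\State Start with the pool $\{\boldsymbol0\}$.
\For{$t=0,\dots,T-1$}
\State Select $\widetilde\bb$ from the pool by \eqref{eq:test} on a new batch.
\State Compute the residuals of $\widetilde\bb$ on another new batch, and set $h=\sqrt\theta\,\alpha_{t+2}$.
\For{$K\in\mathcal K$ and $\omega,b\in n^{-1/2}\alpha_{t+2}\{0,1,\dots,N\}$ with $\omega>0$}
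\State Set $u=(1-\eta)\omega\widehat\psi_\omega+b$.
\State Add to the pool a minimizer of $\sum_{i=1}^n\rho_{[u]}(y_i-\bx_i^\top\bb)$ over $K$, if one exists.
\EndFor
\EndFor
\State \textbf{Output:} the vector $\widehat\bb$ selected from the pool by \eqref{eq:test} on the last batch.
\end{algorithmic}
\end{algorithm}

\noindent Algorithm~\ref{alg} solves a number of convex programs that is polynomial in $N$. It uses neither $\bS$ nor any information about the error law.

\section{Statistical Theory}\label{sec:theory}

\noindent Section~\ref{sec:efficacy} introduces the quantity that measures the information available to a convex loss. Section~\ref{sec:bounds} gives the matching bounds. The following assumption is in force in every statement below.

\begin{assumption}\label{A1}
The pairs $(\bx_i,\varepsilon_i)$ are i.i.d., $\bx_i\sim\mathcal N(\boldsymbol0,\bS)$ with $\bS$ positive definite, and $\varepsilon_i$ is independent of $\bx_i$ with an arbitrary law $F$. Moreover, $0<\eta\le c_0$ and $n\ge\Lambda^2$, where $\Lambda=(L/\eta)^3$.
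\end{assumption}

\noindent Here and below, $C_0$ is a sufficiently large absolute constant and $c_0$ is a sufficiently small one. All other objects, including $F$, may depend on $n$. We write $s_F$ for the median absolute deviation of $F$.

\subsection{Monotone Efficacy}\label{sec:efficacy}

\noindent A fit with error $\|\bb-\bb^*\|_{\bS}=\alpha$ has prediction error distributed as $W_\alpha=\varepsilon+\alpha Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\varepsilon$. For $\alpha>0$ and $\omega\ge0$, define
\begin{equation}\label{eq:e}
e(\alpha,\omega)=\sup\big\{\E[Z\psi(W_\alpha)]:\ \psi\in\Psi_\omega,\ \E\psi(W_\alpha)^2\le1\big\},\qquad\iota(\alpha)=e(\alpha,0).
\end{equation}
Clearly $0\le e\le\iota\le1$, and $e$ is nonincreasing in $\omega$.

\begin{prop}\label{prop:e}
For every law $F$:
\begin{enumerate}
\item[(a)] $e(\alpha,\omega)\ge\alpha/\{3(s_F+\alpha+\omega)\}$.
\item[(b)] $\iota$ is nondecreasing.
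\item[(c)] $e(\alpha,\omega)=\iota(\alpha)$ whenever $\omega\le\alpha\iota(\alpha)$.
\item[(d)] If $\omega_0\ge0$ and $\omega'\le\omega+\omega_0$, then $e(\alpha,\omega')\ge(1-\eta)e(\alpha,\omega)-2\omega_0/(\eta\alpha)$.
\item[(e)] If $F$ is log-concave, then $\iota(\alpha)^2=\alpha^2I(W_\alpha)$, where $I$ is the Fisher information for location.
\end{enumerate}
\end{prop}

\noindent In the terminology of \citet{FKXS}, $\iota(\alpha)^2/\alpha^2$ is the antitonic information of $W_\alpha$. It also controls the selection step.

\begin{prop}[Selection]\label{prop:select}
Consider at most $N^5$ candidates, independent of a batch of size $m\le N$. Suppose that one of them has error at most $\alpha$, and that $\sqrt m\,\iota(\alpha)\ge C_0L^2/\eta$. With probability at least $1-N^{-5}$, the rule \eqref{eq:test} returns a candidate with error at most $(1+\theta)\alpha$.
\end{prop}

\begin{remark}
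By Proposition~\ref{prop:e}(a), the condition on $\iota$ holds if $\sqrt m\ge CL^2/\eta$ and $\alpha\ge Cs_FL^2/(\eta\sqrt m)$. Applied to SHQER fits on a grid of $(\tau,\gamma,h,\lambda)$, the rule therefore finds the most accurate fit within a factor $1+\theta$, down to this nearly parametric level.
\end{remark}

\subsection{The Best Convex Loss under a Convex Constraint}\label{sec:bounds}

\noindent Let $\alpha_K=\min_{\bb\in K}\|\bb-\bb^*\|_{\bS}$; we do not require $\bb^*\in K$. For $\alpha\ge\alpha_K$ and $\bg\sim\mathcal N(\boldsymbol0,\mathbb I_p)$, the local Gaussian width is
\[
w(\alpha)=w_K(\alpha)=\E\max\big\{\langle\bg,\bS^{1/2}(\bb-\bb^*)\rangle:\ \bb\in K,\ \|\bb-\bb^*\|_{\bS}\le\alpha\big\}.
\]
This function is continuous, concave and nondecreasing, with $0\le w(\alpha)\le\alpha\sqrt p$. Let $w'$ be its right derivative, and put
\[
\cE_n(\alpha)=\sqrt n\;e\big(\alpha,w(\alpha)/\sqrt n\big),\qquad\Delta(\alpha)=\{1+w(2\alpha)/\alpha\}^{1/2}.
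\]
The optimal error will be located where $\cE_n$ crosses $w'$. The quantity $\Delta$ appears only in remainders. For a cone of effective dimension $d$, one has $w'=d^{1/2}$ and $\Delta\asymp d^{1/4}$.

The first theorem compares the attainable residual vectors with $\bW_s=\be+s\bZ$, where $\bZ\sim\mathcal N(\boldsymbol0,\mathbb I_n)$ is independent of the data. No loss appears in its statement.

\begin{theorem}[Uniform comparison]\label{thm:uniform}
Fix $K$ and $\alpha>\alpha_K$, and let $\xi=CL^2\alpha\Delta(\alpha)$. Conditionally on $\be$, the following hold with probability at least $1-N^{-5}$.
\begin{enumerate}
\item[(i)] Every $\bb\in K$ with $s=\|\bb-\bb^*\|_{\bS}\le2\alpha$ satisfies $\dist\big(\bW_s,\Pi(\br(\bb))\big)\le w(s)+\xi$.
\item[(ii)] For every $\bz\in\R^n$ and every unit vector $\bv\in\R^n$,
\[
\min_{\bb\in K,\ \|\bb-\bb^*\|_{\bS}\le\alpha}\langle\bv,\br(\bb)\rangle\le\cD_{\bv}(\bz)+\dist\big(\bW_\alpha,\Pi(\bz)\big)-w(\alpha)+\xi .
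\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound for all convex losses]\label{thm:lower}
Suppose that $\alpha>\alpha_K$ and
\begin{equation}\label{eq:lower}
w'(\alpha)>(1+C_0\eta)\,\cE_n(\alpha)+C_0\Lambda\Delta(\alpha).
\end{equation}
With probability at least $1-N^{-4}$, every $\check\bb\in\cM_n(K,\alpha/\sqrt{n+p})$ satisfies $\|\check\bb-\bb^*\|_{\bS}>(1-\eta)\alpha$.
\end{theorem}

\begin{theorem}[Attainment]\label{thm:upper}
Let $\|\bb^*\|_{\bS}\le\alpha_0$. Suppose that, for some $K\in\mathcal K$ and some $\alpha_*\ge\alpha_{\min}$ with $\alpha_*>\alpha_K$,
\begin{equation}\label{eq:upper}
w'(\alpha)\le(1-C_0\eta)\,\cE_n(\alpha)-C_0\Lambda\Delta(\alpha)\qquad\text{for all }\alpha\ge\alpha_*.
\end{equation}
With probability at least $1-N^{-3}$, the output of Algorithm~\ref{alg} satisfies $\|\widehat\bb-\bb^*\|_{\bS}\le(1+\eta)\alpha_*$.
\end{theorem}

\noindent Conditions \eqref{eq:lower} and \eqref{eq:upper} are complementary up to their remainders. Together they give an oracle inequality.

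\begin{theorem}[Matching the best loss in hindsight]\label{thm:oracle}
Let $\|\bb^*\|_{\bS}\le\alpha_0$. For a large absolute constant $C$, put $n_0=\lfloor(1-C\eta)n\rfloor$, $\Gamma=C(L/\eta)^4$ and $\varrho=\alpha_{\min}/\sqrt{n+p}$. With probability at least $1-N^{-1}$,
\begin{equation}\label{eq:oracle}
\|\widehat\bb-\bb^*\|_{\bS}\le(1+C\eta)\max\Big\{\|\check\bb-\bb^*\|_{\bS},\ \frac{\Gamma s_FD^{1/4}}{\sqrt n},\ \alpha_{\min}\Big\}
\end{equation}
simultaneously for all $K\in\mathcal K$, all $\check\bb\in\cM_{n_0}(K,\varrho)$ based on the first $n_0$ observations, and all $D\ge1$ such that
\[
\Gamma D^{1/4}\big(1+\sqrt{D/n}\big)\le\sqrt n\quad\text{and}\quad w_K(\alpha)\le\alpha\sqrt D\ \text{ for all }\alpha\ge\max\{\alpha_K,\|\check\bb-\bb^*\|_{\bS}\}.
\]
\end{theorem}

\begin{remark}
The width condition always holds with $D=p$, and the other condition allows $D$ up to $n^{4/3}$, apart from powers of $L/\eta$. The remainder $D^{1/4}/\sqrt n$ should be compared with the usual rate $D^{1/2}/\sqrt n$. The competitor uses slightly fewer observations than $\widehat\bb$. Theorem~\ref{thm:oracle} is thus a statement about efficiency in Pitman's sense of a ratio of sample sizes, and this ratio is $1-O(\eta)$.
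\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Unpenalized and Cone-Constrained Regression}

\noindent When the width is linear, the result reduces to one equation and the additive remainder involving $s_F$ disappears.

\begin{corollary}\label{cor:cone}
Let $\bb^*\in K\in\mathcal K$ and $\|\bb^*\|_{\bS}\le\alpha_0$. Suppose that $w(s)\le s\sqrt d$ for all $s>0$, where $d\ge(\Lambda/\eta)^4$.
\begin{enumerate}
\item[(a)] If $\alpha\ge\alpha_{\min}$ and $n\iota(\alpha)^2\ge(1+C\eta)d$, then $\|\widehat\bb-\bb^*\|_{\bS}\le(1+\eta)\alpha$ with probability at least $1-N^{-3}$.
\item[(b)] If $w(s)=s\sqrt d$ for all $s$ and $n\iota(\alpha)^2\le(1-C\eta)d$, then with probability at least $1-N^{-4}$ every element of $\cM_n(K,0)$ has error larger than $(1-\eta)\alpha$.
\end{enumerate}
\end{corollary}

\noindent The width is linear whenever $K-\bb^*$ is a cone. For $K=\R^p$ one has $p-1\le d\le p$. In these cases the best error over all convex losses is determined, in the sense of (a) and (b), by
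\begin{equation}\label{eq:main}
n\,\iota(\alpha)^2=d .
\end{equation}
For log-concave errors, Proposition~\ref{prop:e}(e) identifies \eqref{eq:main} with the equation of \citet{BBEY}. It gives $\alpha^2=\sigma^2d/(n-d)$ for $\mathcal N(0,\sigma^2)$ errors. For a fixed log-concave law with finite Fisher information $I$, it gives $\alpha^2\sim d/(nI)$ as $d/n\to0$. For errors uniform on $[-1,1]$, the two edges of the density give $\iota(\alpha)^2\sim\alpha\int\varphi_1^2/\Phi$ as $\alpha\to0$. The integral is about $0.903$, so the optimal error is about $1.11\,d/n$ when $d/n$ is small. The same estimator covers all these cases, as well as the $t(1.9)$ law and laws with atoms.

\subsection{The Lasso Penalty}

\noindent Suppose that $\bS$ has unit diagonal, so that $\|\cdot\|_{\bS}\le\|\cdot\|_1$. Let $\mathcal K$ consist of the $L_1$ balls with radii $0,\varrho,2\varrho,\dots$ up to $R_{\max}$. By Remark~\ref{rem:M}, Theorem~\ref{thm:oracle} covers every non-interpolating $L_1$-penalized fit with $\|\check\bb\|_1\le R_{\max}$. This includes SHQER for all real $(\tau,\gamma,h,\lambda)$ and all nonnegative kernels at once. If $p\asymp n$, the choice $D=p$ gives a remainder of order $\Gamma s_Fn^{-1/4}$.

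Now let $\bb^*$ be $q$-sparse, and let $\mu$ be the smallest eigenvalue of $\bS$. For the ball of radius $R$, the usual cone inequality gives
\[
w(\alpha)\le\sqrt{2\log(2p)}\,\big\{2\alpha\sqrt{q/\mu}+(R-\|\bb^*\|_1)_+\big\}.
\]
Against competitors with $\|\check\bb-\bb^*\|_1\le4\sqrt q\,\|\check\bb-\bb^*\|$, we may therefore take $D=72q\log(2p)/\mu$. This allows $p$ to be much larger than $n$.

\section{Conclusion}\label{sec:conclusion}

\noindent With Gaussian covariates and independent errors, choosing among quantile, expectile and hybrid losses is part of a larger problem that has a sharp answer. The crossing of $\cE_n$ and $w'$ bounds the accuracy of every non-interpolating convex fit. Up to the stated remainders, smoothed quantile regression attains this bound once its kernel is learned, with no expectile component.

The result has limitations. We do not claim optimality among all estimators, and nonconvex methods may do better. The constants and logarithmic powers are large, and Algorithm~\ref{alg} has not been tested numerically. The proofs use Gaussian covariates in an essential way. They also exclude heteroscedastic errors, under which different losses can target different slopes; see \citet{ZVZ} for the Huber loss in that setting.

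\appendix
\section{Appendix}

\noindent We prove the results in the order stated. Auxiliary lemmas are in Section~\ref{sec:aux}. After a linear change of variables, $\bS=\mathbb I_p$. We use $\bd=\bb-\bb^*$ as the parameter, replace $K$ by $K-\bb^*$, and write $\br(\bd)=\be-\bX\bd$. Assumption~\ref{A1} implies that $N$ exceeds any given absolute constant and that $m\ge c\eta^2n/L^2$. For a fixed $\alpha$, $P$ denotes expectation under the law of $(W_\alpha,Z)$, and $P_\nu$ an average over a sample of size $\nu$. The density of $W_\alpha$ is $f_\alpha$.

\subsection{Proof of Proposition \ref{prop:e}}

\noindent(a) Let $y_0$ be a median of $F$, and let $b=s_F+\alpha+\omega$. Let $\psi(y)$ equal $(y-y_0)/b$, clipped to $[-1,1]$. Stein's identity gives
\[
\E[Z\psi(W_\alpha)]=\frac\alpha b\,\mathbb P(|W_\alpha-y_0|\le b)\ge\frac\alpha{2b}\,\mathbb P(|Z|\le1)\ge\frac\alpha{3b}.
\]

(b) Let $\alpha<\alpha'$, and let $A=\{W_\alpha>y\}$ and $A'=\{W_{\alpha'}>y'\}$ have equal probability. Then $(\alpha'-\alpha)Z\ge y'-y$ on $A'\setminus A$, and the reverse inequality holds on $A\setminus A'$. These two sets have equal probability, so $\E[Z;A']\ge\E[Z;A]$. Integrating over level sets shows that $\E[Za(U_\alpha)]$ is nondecreasing in $\alpha$ for every nondecreasing $a\in L^2(0,1)$, where $U_\alpha$ is the probability integral transform of $W_\alpha$. Take the supremum over $\|a\|_{L^2}\le1$.

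(c) and (e). Let $z(y)=\E[Z\mid W_\alpha=y]=-\alpha f_\alpha'(y)/f_\alpha(y)$. The function $y-\alpha z(y)=\E[\varepsilon\mid W_\alpha=y]$ is nondecreasing, so $z'\le1/\alpha$. Let $\psi^*$ be the $L^2(f_\alpha)$ projection of $z$ on the cone of nondecreasing functions. Then $\iota(\alpha)=\|\psi^*\|_{L^2(f_\alpha)}$, and $\psi^*/\iota(\alpha)$ attains the supremum defining $\iota(\alpha)$. If $F$ is log-concave, so is $f_\alpha$. In that case $\psi^*=z$, which proves (e).

In general, let $Q$ be the quantile function of $W_\alpha$. Then $\psi^*\circ Q$ is the derivative of the greatest convex minorant of $t\mapsto\int_0^tz\circ Q$. Hence $\psi^*$ is continuous, equals $z$ on the contact set, and is locally constant elsewhere. If $\psi^*(y)<\psi^*(y')$, let $y_1$ and $y_2$ be the first and last contact points in $[y,y']$. Then
\[
\psi^*(y')-\psi^*(y)=z(y_2)-z(y_1)\le(y'-y)/\alpha .
\]
Thus $\psi^*/\iota(\alpha)\in\Psi_{\alpha\iota(\alpha)}$, which proves (c).

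(d) If $\omega\ge\omega_0/\eta$, then $\psi\in\Psi_\omega$ implies $\psi/(1+\eta)\in\Psi_{\omega'}$, and the claim follows. Otherwise $\omega'\le2\omega_0/\eta$. Either $\omega'\le\alpha\iota(\alpha)$ and (c) applies, or $e(\alpha,\omega)\le\iota(\alpha)\le2\omega_0/(\eta\alpha)$. \qed

\subsection{Proof of Proposition \ref{prop:select}}

\noindent Here $\bX$ and $\be$ refer to the batch. Take candidates $\bd\ne\bd'$ with $s=\|\bd\|\le s'=\|\bd'\|$ and residuals $\br,\br'$. Put $\kappa=\|\bd-\bd'\|$, $\bZ=-\bX\bd'/s'$ and $\phi_l(t)=S_l(\be+t\bZ)$. The function $\phi_l$ is convex, and $\phi_l(s')=S_l(\br')$. Outside an event of probability $CN^{-7}$, for all pairs and all $l$,
\[
\tfrac12\sqrt m\,\kappa\le\|\br-\br'\|\le2\sqrt m\,\kappa,\qquad|S_l(\br)-\phi_l(s)|\le6\kappa\sqrt{|l|L},\qquad\phi_l'(0+)\ge-6\sqrt{|l|L}.
\]
The first bound is chi-square concentration. The second is Lemma~\ref{lem:gauss}(b), since $\|\bd-s\bd'/s'\|\le\kappa$. For the third, $\phi_l'(0+)$ is at least a signed sum of $|l|$ coordinates of $\bZ$ that are determined by $\be$.

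Since $s'-s\le\kappa$, it follows that $S_l(\br)-S_l(\br')\le12\kappa\sqrt{|l|L}$. So $\bd'$ does not eliminate $\bd$, and a candidate with the smallest error survives.

Now suppose that $s\le\alpha$ and $s'>(1+\theta)\alpha$. By convexity,
\[
S_l(\br')-S_l(\br)\ge(s'-\alpha)\phi_l'(\alpha)-12\kappa\sqrt{|l|L}.
\]
We have $s'-\alpha\ge\theta\kappa/4$, and the threshold in \eqref{eq:test} is at most $48\kappa\sqrt{|l|L}$. Therefore $\bd'$ is eliminated if $\phi_l'(\alpha)>240\sqrt{|l|L}/\theta$ for some $l$.

Clip an optimal function for $\iota(\alpha)$ at $\pm\eta\sqrt{m/L}$, and call the result $\psi$. By Lemma~\ref{lem:emp}, applied to each candidate, $P_m\psi^2\le4$ and
\[
P_mZ\psi\ge\iota(\alpha)-CL^2/(\eta\sqrt m)\ge\iota(\alpha)/2 .
\]
Decompose the sorted vector $\psi(\be+\alpha\bZ)$ as in Lemma~\ref{lem:net}(a). Ties have probability zero, so
\[
\sum_l\lambda_l\phi_l'(\alpha)=mP_mZ\psi\ge\frac{m\iota(\alpha)}2,\qquad\sum_l\lambda_l\sqrt{|l|}\le4\sqrt{mL}.
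\]
Some $l$ therefore has $\phi_l'(\alpha)/\sqrt{|l|}\ge\sqrt m\,\iota(\alpha)/(8\sqrt L)\ge C_0\sqrt L/(8\theta)$. This suffices for large $C_0$. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

\noindent Write $\Delta=\Delta(\alpha)$, and let $\mathcal A_0$ be the net of Lemma~\ref{lem:net}(b) with $\zeta=1/\Delta$. Choose $x=CL\Delta$ so that $|\mathcal A_0|e^{-x^2/2}\le N^{-20}$. Let $\bW_s'=\be+s\bZ'$, where $\bZ'$ is an independent copy of $\bZ$.

The variable $S_l(\bW_s)$ is $s\sqrt{|l|}$-Lipschitz in $\bZ$. Its mean is even and convex in $s$, hence nondecreasing for $s\ge0$. For fixed $0\le s\le s'\le2\alpha$, Gaussian concentration gives $S_l(\bW_s')-S_l(\bW_{s'})\le4\alpha x\sqrt{|l|}$ for all $l$, except with probability $4ne^{-x^2/2}$. Lemmas~\ref{lem:proj} and~\ref{lem:net}(a) then give
\begin{equation}\label{eq:copy}
\dist\big(\bW_s',\Pi(\bW_{s'})\big)\le8\alpha x\sqrt L .
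\end{equation}
The same holds with $\bZ$ and $\bZ'$ interchanged.

\smallskip\noindent\textbf{Part (i).} Partition $[\alpha_K,2\alpha]$ into at most $CN$ intervals, each of length at most $\alpha/N$, on each of which $w$ increases by at most $\alpha$. For a right endpoint $s$, let $\mathcal S$ be the set of vectors of norm $s$ within distance $\alpha/N$ of $\{\bd\in K:\|\bd\|\le s\}$. We may assume that $\mathcal S$ is nonempty. Its Gaussian width is at most $w(s)+\alpha$.

Fix $\ba\in\mathcal A_0$. Apply Lemma~\ref{lem:gauss}(a), conditionally on $\bZ$, to $\min_{\bd\in\mathcal S}\cD_{\ba}(\br(\bd))$, which is a min--max over $\mathcal S$ and the permutations of $\ba$. The auxiliary value is $\cD_{\ba}(\bW_s')-\|\ba\|\max_{\bd\in\mathcal S}\langle\bg,\bd\rangle$. By \eqref{eq:copy}, concentration of the maximum and a union bound,
\begin{equation}\label{eq:onnet}
\langle\ba,\bW_s^\uparrow-\br(\bd)^\uparrow\rangle\le w(s)+C\alpha x\sqrt L\qquad\text{for all }\ba\in\mathcal A_0,\ \bd\in\mathcal S,
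\end{equation}
except with probability $CN^{-19}$.

To pass from the net to all monotone vectors, fix an interval $J\subset\{1,\dots,n\}$. Sorting is a contraction, so $\br\mapsto\langle\boldsymbol1_J,\br^\uparrow\rangle$ is $\sqrt{|J|}$-Lipschitz. For each $\bd\in\mathcal S$, the vector $\br(\bd)$ has the law of $\bW_s$. Concentration at one point of $\mathcal S$, Lemma~\ref{lem:gauss}(b) and a union bound over $J$ give
\begin{equation}\label{eq:interval}
\sup_{\bd\in\mathcal S}\big|\langle\boldsymbol1_J,\bW_s^\uparrow-\br(\bd)^\uparrow\rangle\big|\le C\sqrt{|J|}\,\big\{w(2\alpha)+\alpha\sqrt L\big\}\qquad\text{for all }J,
\end{equation}
except with probability $N^{-10}$. By Lemma~\ref{lem:net}(b) and \eqref{eq:interval}, the bound \eqref{eq:onnet} extends to every nondecreasing $\ba$ with $\|\ba\|\le1$, at an extra cost of
\[
C\zeta\sqrt L\,\big\{w(2\alpha)+\alpha\sqrt L\big\}\le CL\alpha\Delta .
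\]
Lemma~\ref{lem:proj} now gives $\dist(\bW_s,\Pi(\br(\bd)))\le w(s)+CL^{3/2}\alpha\Delta$ on $\mathcal S$. Take a union bound over the endpoints $s$.

Finally, $\|\bX\|_{\rm op}+\|\bZ\|\le C\sqrt{n+p}$ except with probability $e^{-n}$. Moving any $\bd\in K$ with $\|\bd\|\le2\alpha$ outward to the next sphere then changes $\br(\bd)$, $\bW_{\|\bd\|}$ and $w(\|\bd\|)$ by at most $C\alpha$. This proves (i).

\smallskip\noindent\textbf{Part (ii).} Put $w=w(\alpha)$ and $K_\alpha=\{\bd\in K:\|\bd\|\le\alpha\}$. Fix $\bu\in w\mathcal A_0$, and let $\bz=\bW_\alpha^\uparrow-\bu$. Apply Lemma~\ref{lem:gauss}(a), conditionally on $\bZ$, to
\[
\min_{\|\bv\|=1}\ \max_{\bd\in K_\alpha}\big\{\cD_{\bv}(\bz)-\langle\bv,\br(\bd)\rangle\big\}.
\]
Let $\bd_{\bg}$ maximize $\langle\bg,\cdot\rangle$ over $K_\alpha$. Its norm $s\le\alpha$ is independent of $(\bZ,\bZ')$. The auxiliary value is at least
\[
\langle\bg,\bd_{\bg}\rangle-\dist\big(\bW_s',\Pi(\bz)\big)\ge\langle\bg,\bd_{\bg}\rangle-\|\bu\|-\dist\big(\bW_s',\Pi(\bW_\alpha)\big).
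\]
By concentration, \eqref{eq:copy} and a union bound, except with probability $CN^{-19}$,
\begin{equation}\label{eq:inner}
\min_{\bd\in K_\alpha}\langle\bv,\br(\bd)\rangle\le\cD_{\bv}(\bW_\alpha^\uparrow-\bu)+\|\bu\|-w+C\alpha x\sqrt L
\end{equation}
for all unit $\bv$ and all $\bu\in w\mathcal A_0$. The right side is $2$-Lipschitz in $\bu$, and $\zeta w\le\alpha\Delta$. By Lemma~\ref{lem:net}(b), after enlarging $C$, \eqref{eq:inner} holds for all nondecreasing $\bu$ with $\|\bu\|\le w$.

Now let $\bz$ be arbitrary. Let $\bz_0$ be the projection of $\bW_\alpha^\uparrow$ on $\Pi(\bz)$. By Lemma~\ref{lem:proj}, $\bu_0=\bW_\alpha^\uparrow-\bz_0$ is nondecreasing. Shrink it to a multiple $\bu$ of norm $\min\{\|\bu_0\|,w\}$. Then
\[
\cD_{\bv}(\bW_\alpha^\uparrow-\bu)+\|\bu\|\le\cD_{\bv}(\bz_0)+\|\bu_0\|\le\cD_{\bv}(\bz)+\dist\big(\bW_\alpha,\Pi(\bz)\big),
\]
and \eqref{eq:inner} gives (ii). \qed

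\subsection{Proof of Theorem \ref{thm:lower}}

\noindent Work on the events of Theorem~\ref{thm:uniform} and of Lemma~\ref{lem:emp} for $(\bW_\alpha,\bZ)$, and on $\{\|\bX\|_{\rm op}\le C\sqrt{n+p}\}$. Suppose that some element of $\cM_n(K,\alpha/\sqrt{n+p})$ has error at most $(1-\eta)\alpha$. Let $\check\br$ be its residual vector, and let $\bv$ be a unit vector satisfying \eqref{eq:kkt}. Define the convex function
\[
G(s)=\dist\big(\bW_s,\Pi(\check\br)\big).
\]
Theorem~\ref{thm:uniform}(ii) with $\bz=\check\br$, combined with \eqref{eq:kkt}, gives $G(\alpha)\ge w(\alpha)-\xi$.

The point of $K$ nearest to the fit has norm $s\le(1-\eta/2)\alpha$, and its residual vector is within $C\alpha\le\xi$ of $\check\br$. Theorem~\ref{thm:uniform}(i) therefore gives $G(s)\le w(s)+2\xi$. By concavity of $w$,
\begin{equation}\label{eq:slope}
w'(\alpha)\le\frac{G(\alpha)-G(s)}{\alpha-s}+\frac{6\xi}{\eta\alpha}.
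\end{equation}
If $G(\alpha)=0$, this already contradicts \eqref{eq:lower}.

Otherwise, let $\bu$ be $\bW_\alpha$ minus its projection on $\Pi(\check\br)$. By convexity, the difference quotient in \eqref{eq:slope} is at most $G'(\alpha)=\langle\bu,\bZ\rangle/\|\bu\|$. Put $\omega=G(\alpha)/\sqrt n$. By Lemma~\ref{lem:proj}, $\bu=\omega\psi(\bW_\alpha)$ for some $\psi\in\Psi_\omega$ with $P_n\psi^2=1$. Thus $G'(\alpha)=\sqrt n\,P_nZ\psi$.

Clip $\psi$ at $\pm\eta\sqrt{n/L}$. This affects at most $L/\eta^2$ coordinates. Since $\max_i|Z_i|\le C\sqrt L$, the Cauchy--Schwarz inequality shows that $\sqrt n\,P_nZ\psi$ changes by at most $CL/\eta$. Lemma~\ref{lem:emp}, applied to the clipped function, yields
\[
G'(\alpha)\le(1+C\eta)\sqrt n\,e(\alpha,\omega)+CL^2/\eta .
\]
Since $w(\alpha)/\sqrt n\le\omega+\xi/\sqrt n$, Proposition~\ref{prop:e}(d) and \eqref{eq:slope} give
\[
w'(\alpha)\le(1+C\eta)\cE_n(\alpha)+CL^2\Delta(\alpha)/\eta .
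\]
This contradicts \eqref{eq:lower} when $C_0$ is large. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\noindent Since $w'\ge0$, condition \eqref{eq:upper} implies $\sqrt n\,\iota(\alpha)\ge C_0\Lambda\Delta(\alpha)$ for $\alpha\ge\alpha_*$. As $m\ge c\eta^2n/L^2$ and $\eta$ is small, Proposition~\ref{prop:select} applies at all these radii. The pool never has more than $N^5$ elements.

\smallskip\noindent\textbf{Claim.} Let $\alpha_{t+2}\ge\alpha_*$. Except with probability $CN^{-5}$, if the pool contains a vector with error at most $\alpha_t$ before round $t$, then it contains one with error at most $\alpha_{t+1}$ afterwards.

\smallskip Put $\alpha=\alpha_{t+2}$ and $\alpha'=\alpha_{t+1}=(1+\theta)\alpha$. We may assume that all errors in the pool exceed $\alpha'$. By Proposition~\ref{prop:select}, the error of $\widetilde\bb$ lies in $[\alpha,(1+\theta)^3\alpha]$, so Lemma~\ref{lem:score} applies. We also work on the events of Theorem~\ref{thm:uniform} and Lemma~\ref{lem:emp} for the training sample at radius $\alpha$. These events are uniform over vectors and functions, so it does not matter that $\widehat\psi_\omega$ depends on the training data. For all $\omega>0$ and an absolute constant $C_1$,
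\begin{equation}\label{eq:psihat}
\|\widehat\psi_\omega(\bW_\alpha)\|\le(1+C_1\eta)\sqrt n,\qquad\sqrt n\,P_nZ\widehat\psi_\omega\ge(1-C\eta)\sqrt n\,e(\alpha,\omega)-CL^2/\eta^2 .
\end{equation}
The proof of Lemma~\ref{lem:emp} also gives $|\sum_iZ_i|\le CL\sqrt n$.

\smallskip\noindent\emph{Choice of the candidate.} Put $\bar\xi=\xi/\eta$ and $\bar w=w(\alpha)+\bar\xi$. Then $\alpha\le\eta\bar\xi$, and $3\bar w/\alpha\le3(\sqrt p+\sqrt n)\le N$. Let $\omega$ be the largest grid value with $(1+C_1\eta)\omega\sqrt n\le\bar w$. It satisfies $\omega\sqrt n\ge(1-C\eta)\bar w$.

Let $u=(1-\eta)\omega\widehat\psi_\omega+b$ and $\bu=u(\bW_\alpha)$. The norm $\|\bu\|$ is at most $\bar w$ when $b=0$, and at least $\bar w$ when $b\sqrt n\ge2\bar w$. It changes by at most $\alpha$ between consecutive grid values of $b$. So some grid value $b\le3\bar w/\sqrt n$ gives $\bar w\le\|\bu\|\le\bar w+\alpha$. By \eqref{eq:psihat} and Proposition~\ref{prop:e}(d) with $\omega_0=\bar\xi/\sqrt n$,
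\begin{equation}\label{eq:corr}
\frac{\langle\bu,\bZ\rangle}{\|\bu\|}\ge(1-C\eta)\cE_n(\alpha)-\frac{CL^2\Delta(\alpha)}{\eta^2}.
\end{equation}
Let $\cL(\br)=\sum_i\rho_{[u]}(r_i)$ and $\bz=\bW_\alpha-\bu$. By \eqref{eq:loss}, $\nabla\cL(\bz)=\bu$.

\smallskip\noindent\emph{A point with small loss.} We have $\dist(\bW_\alpha,\Pi(\bz))\le\|\bu\|\le w(\alpha)+2\bar\xi$. By Theorem~\ref{thm:uniform}(ii) and separation of compact convex sets, some $\bd_1\in K$ with $\|\bd_1\|\le\alpha$ has $\br(\bd_1)$ within $3\bar\xi$ of $\Pi(\bz)$. The loss $\cL$ is convex and permutation invariant, and its gradient is $\eta^{-1}$-Lipschitz. Since $\|\bu\|\ge\bar\xi$,
\begin{equation}\label{eq:in}
\cL(\br(\bd_1))-\cL(\bz)\le3\bar\xi\|\bu\|+\frac{9\bar\xi^2}{2\eta}\le\frac{8\bar\xi\|\bu\|}\eta .
\end{equation}

\smallskip\noindent\emph{The loss on the outer sphere.} Let $\bd\in K$ have norm $\alpha'$. Apply the gradient inequality at $\bz$ to the best permutation of $\br(\bd)$, and then use Theorem~\ref{thm:uniform}(i):
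\begin{align}
\cL(\br(\bd))-\cL(\bz)&\ge\cD_{\bu}(\br(\bd))-\langle\bu,\bz\rangle\ge\langle\bu,\bW_{\alpha'}-\bz\rangle-\|\bu\|\{w(\alpha')+\xi\}\notag\\
&=\theta\alpha\langle\bu,\bZ\rangle+\|\bu\|\{\|\bu\|-w(\alpha')-\xi\}\ge\theta\alpha\|\bu\|\Big\{\frac{\langle\bu,\bZ\rangle}{\|\bu\|}-w'(\alpha)\Big\}.\label{eq:out}
\end{align}
The last step uses $\|\bu\|\ge w(\alpha)+\xi$ and concavity of $w$. Now $8\bar\xi/(\eta\theta\alpha)\le C\Lambda\Delta(\alpha)$. For large $C_0$, \eqref{eq:upper} and \eqref{eq:corr} show that \eqref{eq:out} strictly exceeds the right side of \eqref{eq:in}. By convexity, $\cL(\br(\cdot))$ attains its minimum over $K$, and every minimizer has norm less than $\alpha'$. The claim follows.

\smallskip The initial pool has error at most $\alpha_0$, and $\alpha_T\le\alpha_0/N\le\alpha_*$. By induction, the final pool has a vector with error at most $(1+\theta)^2\alpha_*$. Proposition~\ref{prop:select} then gives $\|\widehat\bb-\bb^*\|\le(1+\theta)^3\alpha_*\le(1+\eta)\alpha_*$. The total failure probability is at most $C(T+1)N^{-5}\le N^{-3}$. \qed

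\subsection{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor:cone}}

\noindent Theorem~\ref{thm:oracle} is empty unless $n\ge\Gamma^2$, and in that case $n_0\ge\Lambda^2$. Fix $K\in\mathcal K$. Let $\alpha^-$ be the supremum of the $\alpha>\alpha_K$ that satisfy \eqref{eq:lower} with $n_0$ in place of $n$. Let $\alpha^\circ$ be the supremum of the $\alpha>\alpha_K$ with $\eta\cE_n(\alpha)<2C_0\Lambda\Delta(\alpha)$. Empty suprema are zero. Put
\[
\bar\alpha=\max\{\alpha^-,\alpha^\circ,\alpha_K,\alpha_{\min}\},
\]
which is deterministic.

Since $e$ is nonincreasing in $\omega$, we have $\cE_{n_0}\le\sqrt{n_0/n}\,\cE_n$. For large $C$, we also have $(1+C_0\eta)\sqrt{n_0/n}\le1-(C_0+1)\eta$. Hence the inequality in \eqref{eq:upper} holds for all $\alpha>\bar\alpha$. If $\bar\alpha$ is finite, Theorem~\ref{thm:upper} gives $\|\widehat\bb-\bb^*\|\le(1+\eta)^2\bar\alpha$ with probability at least $1-N^{-3}$.

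It remains to bound $\bar\alpha$. Let $\check\alpha=\|\check\bb-\bb^*\|$. If $\alpha^->\alpha_{\min}$, apply Theorem~\ref{thm:lower} along a nondecreasing sequence of admissible radii tending to $\alpha^-$. By continuity of probability, with probability at least $1-N^{-4}$ every $\check\bb\in\cM_{n_0}(K,\varrho)$ has $\check\alpha\ge(1-\eta)\alpha^-$. Next, $\alpha_K\le\check\alpha+\varrho\le\check\alpha+\eta\alpha_{\min}$. Finally, let
\[
\alpha>\max\{\check\alpha,\ \alpha_K,\ \Gamma s_FD^{1/4}/\sqrt n\}.
\]
Then $\Delta(\alpha)\le2D^{1/4}$, and Proposition~\ref{prop:e}(a) gives
\[
\frac1{\cE_n(\alpha)}\le\frac{3s_F}{\alpha\sqrt n}+\frac{3(1+\sqrt{D/n})}{\sqrt n}\le\frac6{\Gamma D^{1/4}} .
\]
So $\eta\cE_n(\alpha)\ge2C_0\Lambda\Delta(\alpha)$ for large $C$, and $\alpha^\circ$ is at most the displayed maximum. These bounds and a union bound over $\mathcal K$ prove \eqref{eq:oracle}.

For Corollary~\ref{cor:cone}, note that $w'(s)\le w(s)/s\le\sqrt d$ and $\Lambda\Delta(s)\le2\eta\sqrt d$. In case (a), Proposition~\ref{prop:e}(b) gives $w(s)/\sqrt n\le s\iota(s)$ for all $s\ge\alpha$. Proposition~\ref{prop:e}(c) then gives $\cE_n(s)=\sqrt n\,\iota(s)\ge\sqrt n\,\iota(\alpha)$, so \eqref{eq:upper} holds with $\alpha_*=\alpha$. In case (b), $w'=\sqrt d$ and $\cE_n\le\sqrt n\,\iota$, so \eqref{eq:lower} holds. \qed

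\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Gaussian tools]\label{lem:gauss}
Let $\boldsymbol G,\bg,\bg'$ have independent standard normal entries.
\begin{enumerate}
\item[(a)] For compact sets $A_1,A_2$, a continuous function $H$ and $t\in\R$,
\begin{multline*}
\mathbb P\Big(\min_{\ba\in A_1}\max_{\bv\in A_2}\{\bv^\top\boldsymbol G\ba+H(\ba,\bv)\}<t\Big)\\
\le2\,\mathbb P\Big(\min_{\ba\in A_1}\max_{\bv\in A_2}\{\|\ba\|\bg^\top\bv+\|\bv\|\bg'^\top\ba+H(\ba,\bv)\}\le t\Big).
\end{multline*}
We call the second min--max the auxiliary value.
\item[(b)] Let $H$ be $1$-Lipschitz and $Y_{\bd}=H(\boldsymbol G\bd)$. If $\|\bd\|=\|\bd'\|$, then
\[
\mathbb P\big(|Y_{\bd}-Y_{\bd'}|>t\|\bd-\bd'\|\big)\le2e^{-t^2/2}.
\]
If $\mathcal S$ is a compact subset of the sphere of radius $s$ about the origin, then with probability at least $1-2e^{-t^2}$,
\[
\sup_{\bd,\bd'\in\mathcal S}|Y_{\bd}-Y_{\bd'}|\le C\Big(\E\max_{\bd\in\mathcal S}\langle\bg,\bd\rangle+st\Big).
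\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Gordon's inequality in the form of \citet[Theorem II.1(i)]{TOH}. For (b) we use the argument of \citet{Sch}. The vectors $\boldsymbol G(\bd+\bd')$ and $\boldsymbol G(\bd-\bd')$ are independent. Given the first, $Y_{\bd}-Y_{\bd'}$ is an odd $1$-Lipschitz function of the second, and Gaussian concentration applies. The uniform bound is the generic chaining tail bound for processes with sub-Gaussian increments, combined with the majorizing measure theorem \citep[Theorems 8.5.5 and 8.6.1]{Ver}.
\end{proof}

\begin{lemma}[Projection]\label{lem:proj}
Let $\mathcal A$ be the set of nondecreasing vectors of norm at most one. Then
\[
\dist(\bW,\Pi(\br))=\max_{\ba\in\mathcal A}\langle\ba,\bW^\uparrow-\br^\uparrow\rangle .
\]
If $\bz$ is the projection of $\bW$ on $\Pi(\br)$, then $\bW-\bz=u(\bW)$ for a nondecreasing $1$-Lipschitz function $u$.
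\end{lemma}

\begin{proof}
The distance equals $\max_{\|\bv\|\le1}\{\langle\bv,\bW\rangle-\cD_{\bv}(\br)\}$. Maximizing first over permutations of $\bv$ gives the formula. Put $\bu=\bW-\bz$. The point $\bz$ maximizes $\langle\bu,\cdot\rangle$ over $\Pi(\br)$, so comparison with a transposition gives $(u_i-u_j)(z_i-z_j)\ge0$. Hence $u_i-u_j$ lies between $0$ and $W_i-W_j$. Interpolate linearly, and extend by constants.
\end{proof}

\begin{lemma}[Monotone vectors]\label{lem:net}
Work in $\R^\nu$ with $\nu\le N$. Let $\boldsymbol e_l$ be the indicator of the last $l$ coordinates, and let $\boldsymbol e_{-l}$ be minus the indicator of the first $l$.
\begin{enumerate}
\item[(a)] Every nondecreasing $\ba$ equals $\sum_{1\le|l|\le\nu}\lambda_l\boldsymbol e_l$, with $\lambda_l\ge0$ and $\sum_l\lambda_l\sqrt{|l|}\le2\sqrt L\,\|\ba\|$.
\item[(b)] For $1/N\le\zeta\le1$, there is $\mathcal A_0\subset\mathcal A$ with $\log|\mathcal A_0|\le CL^2/\zeta^2$ and the following property. Each $\ba\in\mathcal A$ has an approximation $\ba'\in\mathcal A_0$ such that $\ba-\ba'=\sum_Jc_J\boldsymbol1_J$, a sum over intervals, with $\sum_J|c_J|\sqrt{|J|}\le C\zeta\sqrt L$. In particular, $\|\ba-\ba'\|\le C\zeta\sqrt L$.
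\end{enumerate}
\end{lemma}

\begin{proof}
Decompose the positive and negative parts of $\ba$ into layers. If $b_1\ge b_2\ge\cdots$ are the coordinates of $\ba_+$, then
\[
\sum_{l>0}\lambda_l\sqrt l=\sum_lb_l(\sqrt l-\sqrt{l-1})\le\|\ba_+\|\sqrt{1+\log\nu}.
\]
The same bound for $\ba_-$ gives (a).

For (b), round each $|l|$ down to the set $\{\lceil(1+\zeta^2)^j\rceil:j\ge0\}$, which has at most $CL/\zeta^2$ elements in $[1,\nu]$. This changes $\boldsymbol e_l$ on an interval of length at most $\zeta^2|l|$. By (a), the total cost is at most $2\zeta\sqrt L$. Then round each resulting value $\lambda_l\sqrt{|l|}$ down to a multiple of $N^{-2}$, at a further cost of at most $2/N$. The new vector is nondecreasing, and no coordinate has grown in absolute value. There are at most $(CN^3)^{CL/\zeta^2}$ possible outcomes.
\end{proof}

\begin{lemma}[Empirical averages]\label{lem:emp}
Fix $\alpha>0$, and take an i.i.d. sample of size $\nu$ from the law of $(W_\alpha,Z)$, with $L/\eta^2\le\nu\le N$. Put $B_\nu=\eta\sqrt{\nu/L}$. With probability at least $1-N^{-20}$, we have $\max_i|Z_i|\le C\sqrt L$ and
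\begin{equation}\label{eq:ratio}
|P_\nu(J)-P(J)|\le\eta P(J)+CL/(\eta\nu)\qquad\text{for all intervals }J\text{ of values of }W_\alpha .
\end{equation}
On the same event, every nondecreasing $\psi$ with $|\psi|\le B_\nu$ and $\min\{P\psi^2,P_\nu\psi^2\}\le2$ satisfies
\[
|P_\nu\psi^2-P\psi^2|\le C\eta,\qquad|P_\nu Z\psi-PZ\psi|\le CL^2/\sqrt\nu .
\]
Moreover, if $P\psi^2\le1$, then clipping $\psi$ at $\pm B_\nu$ changes $PZ\psi$ by at most $CL/(\eta\sqrt\nu)$.
\end{lemma}

\begin{proof}
Divide the line into $\nu$ cells of probability $1/\nu$, and truncate $Z$ at $C\sqrt L$. First consider intervals $J$ and half-lines $H$ (including $\R$) that are unions of cells. Bernstein's inequality and a union bound give \eqref{eq:ratio} and
\[
|(P_\nu-P)Z\boldsymbol1_H|\le CL\sqrt{P(H)/\nu}+CL^{3/2}/\nu .
\]
They also show that each cell contains at most $CL$ sample points. Both bounds therefore extend to arbitrary endpoints.

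The set $\{\psi^2>t\}$ is a union of at most two half-lines. Integrating \eqref{eq:ratio} over $0\le t\le B_\nu^2$ gives $|P_\nu\psi^2-P\psi^2|\le\eta P\psi^2+C\eta$, which implies the first bound. Next, $P(|\psi|>t)\le\min\{1,C/t^2\}$. Integrating the half-line bound over the sets $\{\psi>t\}$ and $\{\psi<-t\}$, for $0\le t\le B_\nu$, gives the second.

For the last claim, $A=\{|\psi|>B_\nu\}$ has probability at most $B_\nu^{-2}$. By the Cauchy--Schwarz inequality, the change is at most $(PZ^2\boldsymbol1_A)^{1/2}\le C\sqrt L/B_\nu$.
\end{proof}

\begin{lemma}[Score step]\label{lem:score}
Let $R_1,\dots,R_m$ be i.i.d. copies of $W_s$ with $\alpha\le s\le(1+\theta)^3\alpha$, and let $h=\sqrt\theta\,\alpha$. With probability at least $1-N^{-20}$, for all $\omega>0$,
\[
\E\,\widehat\psi_\omega(W_\alpha)^2\le1+C\eta,\qquad\E[Z\widehat\psi_\omega(W_\alpha)]\ge(1-C\eta)e(\alpha,\omega)-\frac{CL}{\eta\sqrt m},
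\]
where the expectations are over a new pair $(W_\alpha,Z)$.
\end{lemma}

\begin{proof}
Let $a,a'\in[\alpha,(1+\theta)^4\alpha]$. Since $\theta L=\eta$, we have $\varphi_a(y)\le(1+C\eta)\varphi_{a'}(y)$ for $|y|\le2a\sqrt L$. Outside this range, $\varphi_a$ has mass at most $2N^{-2}$ and height at most $N^{-2}/\alpha$. Convolving with $F$ gives, for every Borel set $A$,
\begin{equation}\label{eq:harnack}
\mathbb P(W_a\in A)\le(1+C\eta)\mathbb P(W_{a'}\in A)+2N^{-2},\qquad f_a\le(1+C\eta)f_{a'}+N^{-2}/\alpha .
\end{equation}

Work on the event \eqref{eq:ratio} for $R_1,\dots,R_m$, and let $\psi$ be nondecreasing and Lipschitz with $|\psi|\le B$. Integrate \eqref{eq:ratio} and \eqref{eq:harnack} over the level sets of $\psi^2$. This shows that each of $m^{-1}\sum_i\psi(R_i)^2$ and $\E\psi(W_\alpha)^2$ is at most $1+C\eta$ times the other, plus $C\eta$. The first assertion follows.

The kernel $\varphi_h$ is a mixture of indicators of intervals, with total weight at most $1/h$. Also, $f_s*\varphi_h=f_{a}$ with $a=\sqrt{s^2+h^2}\le(1+\theta)^4\alpha$. By \eqref{eq:ratio} and \eqref{eq:harnack}, each of $\widehat f$ and $f_\alpha$ is pointwise at most $1+C\eta$ times the other, plus $CL/(\eta mh)$. Now $\int\psi'\le2B$, and $\E[Z\psi(W_\alpha)]=\alpha\int\psi'f_\alpha$. Hence each of $\alpha\int\psi'\widehat f$ and $\E[Z\psi(W_\alpha)]$ is at most $1+C\eta$ times the other, plus
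\[
\frac{C\alpha BL}{\eta mh}\le\frac{CL}{\eta\sqrt m}.
\]

Take any function admissible in \eqref{eq:e}, clip it at $\pm B$, and divide it by $1+C\eta$. The result is feasible in \eqref{eq:score}, and the clipping costs at most $CL/(\eta\sqrt m)$ by Lemma~\ref{lem:emp}. Its objective value is at most that of $\widehat\psi_\omega$. Applying the last comparison to both functions proves the second assertion.
\end{proof}

\end{document}
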